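# Temporal Verification of Vertex-Replacement Networks by Reduction to Binary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of finite-state processes that synchronize by binary rendezvous, with specifications whose atoms count the processes in each state. Iosif, Sangnier and Villani reduced parametric reachability for vertex-replacement (VR) graph grammars to the same problem for hyperedge-replacement (HR) grammars. We extend this reduction to temporal logic. For a fixed set of process types, we translate a VR grammar in polynomial time into an HR grammar that generates only trees of degree at most three. The translation preserves whether some instance satisfies a formula, for every existential CTL\* formula without the next operator. It does so for all of CTL\* after a linear rewriting of the formula that uses one extra variable. It also preserves deadlocks. The rewriting cannot be avoided: for one VR grammar, no HR grammar gives the same answers on all universal CTL formulæ without the next operator. Finally, every instance with $n$ processes has a translation with $O(n)$ processes that simulates each step in $O(\log n)$ steps. This delay is optimal for clocked simulators of bounded degree.

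## 1 Introduction

A network design usually describes a family of networks, in which the numbers of servers, switches and clusters are left open. Graph grammars describe such families by finitely many inductive rules. *Hyperedge-replacement* (HR) grammars generate sparse families, such as rings and trees, and several verification methods are available for them [6,7]. Datacenter topologies contain large complete bipartite graphs, and require the more expressive *vertex-replacement* (VR) grammars.

Iosif, Sangnier and Villani [15] connected the two settings. Building on a sparse encoding due to Courcelle [10], they replace the dense parts of a VR network by trees of routers. This reduces the parametric reachability problem for VR grammars to the same problem for HR grammars, with the same formula.

Many requirements are not reachability properties. A request should eventually be served, and the network should not block. The translation of [15] does not preserve such requirements, because a process cannot withdraw a request once a router has received it. Routing can therefore create deadlocks and discard choices (Example 1). This raises the question of which temporal properties a translation from VR to HR can preserve.

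*Contribution.* We consider the problem of whether some instance of a grammar satisfies a CTL\* formula over counting atoms. For fixed process types, Theorem 1 builds in polynomial time a single HR grammar that serves all formulæ. Theorem 2 gives the corresponding limits.

| | Translation of [15] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Formula unchanged | reachability | existential CTL\*∖X | impossible for universal CTL∖X, and for CTL∖X of depth two |
| Formula rewritten | not considered | all of CTL\* | |
| Deadlocks | not preserved | preserved | |
| Target networks | bounded tree-width | trees of degree at most 3 | |
| Steps per rendezvous | can be linear in $n$ | $O(\log n)$, in a suitable translation of each instance | $\Omega(\log n)$ for clocked simulators of bounded degree |

By negation, the first row covers the usual correctness question: an LTL or universal CTL\* specification without the next operator holds in *all* instances of the VR grammar iff it holds in all instances of the HR grammar.

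*Related Work.* The closest result is [15, Theorem 1]. Its proof also matches finite and infinite firing sequences up to stuttering, but it does not account for maximality or branching. We take from it the model, and the idea of counting a message in transit as the state of its sender.

Other work on structured networks obtains decidability by restricting the processes or their runs. Examples are token passing on MSO-definable topologies of bounded clique-width [3], pebble passing on HR families [6], restricted broadcast [4], and trees with bounded depth or boundedly many phases [13]. Pettinau and Matheja [18] check CTL\* on HR families, but their grammars generate state spaces rather than networks.

Several of our tools are known. Terms are balanced as in [8,12]. Maintaining automaton summaries on a balanced term is standard in dynamic query evaluation [2,16]. Simulating a Turing machine by a network is a classical device [19].

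Nestmann and Pierce [17] exhibit the tension between gradual commitment, which changes branching, and undoing, which introduces divergence. We allow finitely many undo steps and let the grammar choose their number. The argument resembles the finite approximation of stuttering equivalence in [9]. Impossibility results for distributed implementations that respect divergence appear in [1,14]. The obstruction in our case is different: it comes from the number of edges of the target network.

*Notation.* We write $\mathbb N$ for the non-negative integers, $[i,j]$ for $\{i,\ldots,j\}$, and $|A|$ for the size of $A$. For a relation $R$ and a set $A$, we let $R[A]=\{b\mid (a,b)\in R,\ a\in A\}$.

## 2 Graphs

Graphs are finite, directed and without self-loops. Edges are triples $(v,\delta,v')$, where $\delta$ is a label. Each vertex has a *process type* and at most one *port*, and each port determines the type of the vertices that carry it. The words *tree*, *degree* and *tree-width* refer to the underlying simple undirected graph.

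### 2.1 Algebras

We use the operations of [15], omitting sort annotations. The VR operations are the following:

- $\bullet\pi$ is a single vertex with port $\pi$;
- $G\oplus H$ is the disjoint union;
- $\mathsf{add}_{\delta,\pi,\pi'}$, for $\pi\ne\pi'$, adds a $\delta$-edge from each vertex with port $\pi$ to each vertex with port $\pi'$;
- $\mathsf{relab}_\mu$ renames ports by a type-preserving partial function $\mu$, and erases those on which $\mu$ is undefined.

In the HR algebra, each port labels at most one vertex and is called a *source*. The operations are single vertices, single edges between two sources, injective relabelings, and the composition $G\parallel H$, which fuses equally named sources in the disjoint union.

### 2.2 Grammars

A grammar $\Gamma$ has finitely many nonterminals, some of which are *axioms*, and finitely many rules $X\to\theta$, where $\theta$ is a term over the nonterminals. Let $\mathcal L_X(\Gamma)$ be the set of values of the ground terms derived from $X$. The language $\mathcal L(\Gamma)$ is the union of these sets over the axioms.

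The language of an HR grammar has bounded tree-width. In a simple graph of tree-width at most $w$, any $N$ vertices span at most $wN$ edges (see [11] for both facts). Since a grammar uses finitely many edge labels, we obtain:

**Proposition 1.** *For each HR grammar $\Gamma$ there is a constant $K$ such that, in every graph of $\mathcal L(\Gamma)$, any $N$ vertices span at most $KN$ edges.*

## 3 Parameterized Systems

### 3.1 Behaviors

A process type is a finite Petri net with one token, in which each transition $t$ has one input place ${}^\bullet t$ and one output place $t^\bullet$. Each transition is either *internal* or *observable*. For a finite set $\mathbb P$ of pairwise disjoint process types, let $Q_{\mathbb P}$ be the set of their places.

A *system* over $\mathbb P$ is a graph without ports whose edges have the form $(v,(t,t'),v')$, where $t$ and $t'$ are observable transitions of the types of $v$ and $v'$. A *marking* $m$ assigns to each vertex a place of its type. The initial marking assigns the initial places.

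A *selection* is a set $\sigma$ of pairs $(v,t)$ with distinct vertices $v$, where $t$ is a transition of the type of $v$. It is *enabled* in $m$ if $m(v)={}^\bullet t$ for all $(v,t)\in\sigma$. It is a *move* if either

- $\sigma=\{(v,t)\}$ and $t$ is internal, or
- $\sigma=\{(v,t),(v',t')\}$ and $(v,(t,t'),v')$ is an edge.

A *step* executes an enabled move $\sigma$, sending $v$ to $t^\bullet$ for each $(v,t)\in\sigma$. This is the firing rule of the Petri net that [15] associates with the system. A *run* is a sequence of consecutive steps, and a *deadlock* is a marking with no enabled move. We consider only reachable markings.

### 3.2 The Parametric Model Checking Problem

A *labeling* is a partial function $L$ from $Q_{\mathbb P}$ to variables. In a marking $m$, the value of a variable $x$ is the number of vertices $v$ with $L(m(v))=x$. An *atom* is a first-order arithmetic formula $\alpha$ over the variables. The state formulæ $\varphi$ and path formulæ $\psi$ of CTL\* are

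$$\varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf E\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi .$$

We use the usual abbreviations $\vee,\to,\mathsf A,\mathsf F,\mathsf G$ and $\mathsf R$, the dual of $\mathsf U$. The semantics and the fragments CTL and LTL are standard [5]. A *path* is an infinite sequence of markings that follows steps, except that a deadlock repeats forever. We write $(S,L)\models\varphi$, or just $S\models\varphi$, if the initial marking satisfies $\varphi$.

The suffix ∖X excludes the operator $\mathsf X$. A CTL\*∖X formula is *existential* (resp. *universal*) if its negation normal form has no path quantifier other than $\mathsf E$ (resp. $\mathsf A$). The *depth* of a formula is the nesting depth of its path quantifiers.

**Definition 1.** Let $\Gamma$ generate systems over $\mathbb P$. The problem $\mathsf{PMCP}_{\mathbb P}(\Gamma,\varphi,L)$ asks whether $(S,L)\models\varphi$ for some $S\in\mathcal L(\Gamma)$.

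The parametric reachability problem of [15] is the case $\varphi=\mathsf{EF}\alpha$.

We reserve a variable $z$ that occurs neither in the given labelings nor in the given formulæ, and write $\mathit{tick}$ for the atom $z=1$. A simulator uses $z$ to indicate that a simulated step is complete. Let $\mathrm{tr}$ leave atoms unchanged, commute with $\neg$, $\wedge$ and $\mathsf E$, and satisfy

$$\mathrm{tr}(\mathsf X\psi)=\mathsf X\big(\neg\mathit{tick}\ \mathsf U\ (\mathit{tick}\wedge\mathrm{tr}\,\psi)\big),$$

$$\mathrm{tr}(\psi_1\,\mathsf U\,\psi_2)=(\mathit{tick}\to\mathrm{tr}\,\psi_1)\ \mathsf U\ (\mathit{tick}\wedge\mathrm{tr}\,\psi_2).$$

Put $\varphi^z=\mathsf A\big(\neg\mathit{tick}\ \mathsf U\ (\mathit{tick}\wedge\mathrm{tr}\,\varphi)\big)$. Its size is linear in that of $\varphi$.

**Definition 2.** The pair $(S',L')$ is a *clocked simulator* of $(S,L)$ if:

- (C1) they satisfy the same existential formulæ of depth one;
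- (C2) $S\models\varphi$ iff $S'\models\varphi^z$, for every CTL\* formula $\varphi$;
- (C3) $z\le1$ in every marking of $S'$.

It has *delay* $D$ if, on every path, each tick marking is followed by another within $D$ positions.

## 4 Translating VR to HR Systems

**Theorem 1.** *Fix a finite set $\mathbb P$ of process types. One can compute a finite set $\mathbb P^\sharp$ of process types and, from each labeling $L$, a labeling $L^\sharp$, with the following property. From any VR grammar $\Gamma$ generating systems over $\mathbb P$, one can build in polynomial time an HR grammar $\Gamma^\sharp$, generating only trees of degree at most three, such that for every $L$:*

1. *$\mathsf{PMCP}_{\mathbb P}(\Gamma,\varphi,L)\iff\mathsf{PMCP}_{\mathbb P^\sharp}(\Gamma^\sharp,\varphi,L^\sharp)$ for every existential CTL\*∖X formula $\varphi$;*
2. *$\mathsf{PMCP}_{\mathbb P}(\Gamma,\varphi,L)\iff\mathsf{PMCP}_{\mathbb P^\sharp}(\Gamma^\sharp,\varphi^z,L^\sharp)$ for every CTL\* formula $\varphi$;*
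3. *some system of $\mathcal L(\Gamma)$ can reach a deadlock iff some system of $\mathcal L(\Gamma^\sharp)$ can;*
4. *each $S\in\mathcal L(\Gamma)$ with $n\ge2$ vertices has a clocked simulator in $\mathcal L(\Gamma^\sharp)$ with $O(n)$ vertices and delay $O(\log n)$, where the constants depend on $\mathbb P$ and $\Gamma$.*

The main theorem of [15] is the case $\varphi=\mathsf{EF}\alpha$ of item 1. The next example shows why a different construction is needed.

*Example 1.* Take a process with initial place $q_0$, an internal transition from $q_0$ to $q_1$, and an observable transition $t$ from $q_0$ to $q_2$. Give each place its own variable. In isolation, the process does not satisfy $\mathsf{EG}(q_1=0)$. Its translation in [15] does, because it can send a request for $t$ and then block.

Now give the process a partner of another type, ready to synchronize on $t$. The system satisfies $\mathsf E\big((\mathsf{EF}\,q_1=1)\ \mathsf U\ q_2=1\big)$. Its translation does not: just after the request is sent, $q_2=0$ and $q_1$ can no longer be reached.

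Our translation has three ingredients. First, the processes sit at the leaves of a tree whose nodes record which moves are enabled, so a move can be chosen without guessing wrongly. Second, a courier carries the state of one participant to the other, so the counts change in a single step. Third, the courier may cancel the move at the last moment, at the cost of one unit of *fuel*. Cancelling keeps the other moves available, and the finite supply of fuel rules out divergence. The grammar generates every finite amount of fuel.

*Layouts.* By adding nonterminals, we assume that the rules of $\Gamma$ have the forms $X\to\bullet\pi$, $X\to g(Y)$ and $X\to Y\oplus Z$, where $g$ is a unary VR operation. A *layout* is a term

$$u::=\bullet\pi\ \mid\ g\ \mid\ \mathsf{side}(u)\ \mid\ u\circ u .$$

It denotes a function on graphs, where $\varnothing$ is the empty graph:

$$[\![\bullet\pi]\!](G)=G\oplus\bullet\pi,\qquad [\![g]\!](G)=g(G),$$

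$$[\![\mathsf{side}(u)]\!](G)=G\oplus[\![u]\!](\varnothing),\qquad [\![u\circ u']\!](G)=[\![u]\!]\big([\![u']\!](G)\big).$$

The *value* of $u$ is $[\![u]\!](\varnothing)$. We identify its vertices with the leaves $\bullet\pi$ of $u$.

The *$\Gamma$-layouts* are generated from the axioms of $\Gamma$ by the rules below. The new nonterminal $X/Y$ stands for a derivation from $X$ with one hole $Y$.

- $X\to\bullet\pi$, for each such rule of $\Gamma$;
- $X/Y\to g$, for each rule $X\to g(Y)$;
- $X/Y\to\mathsf{side}(Z)$ and $X/Z\to\mathsf{side}(Y)$, for each rule $X\to Y\oplus Z$;
- $X/Z\to(X/Y)\circ(Y/Z)$ and $X\to(X/Y)\circ Y$, for all $X,Y,Z$.

Lemmas 1–3 are proved in the Appendix.

**Lemma 1.** *The values of the $\Gamma$-layouts are exactly the systems of $\mathcal L(\Gamma)$. Each such system with $n\ge2$ vertices is the value of a $\Gamma$-layout with $O(n)$ nodes and height $O(\log n)$.*

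*Summaries.* A *signature* is either a multiset of at most two pairs $(t,\pi)$, with $t$ observable and $\pi$ a port of $\Gamma$, or one of two symbols $\top_1,\top_2$. The *weight* $|a|$ of a multiset is its size, and $|\top_i|=i$. Write $0$ for the empty multiset. If $a$ and $b$ are multisets of total weight at most two, then $a+b$ is their multiset sum. We also put $\top_i+0=0+\top_i=\top_i$. All other sums are undefined.

For a selection $\sigma$ in a graph $G$ with ports, the set $\mathrm{sig}(G,\sigma)$ consists of:

- the multiset of the pairs $(t,\mathrm{port}(v))$ for $(v,t)\in\sigma$, provided that $|\sigma|\le2$, all these $t$ are observable, and all these $v$ have ports;
- the symbol $\top_{|\sigma|}$, provided that $\sigma$ is a move of $G$.

Each unary operation $g$ induces a relation $\hat g$ on signatures. For $g=\mathsf{relab}_\mu$, it fixes $\top_1$ and $\top_2$, and applies $\mu$ to a multiset whenever $\mu$ is defined on all its ports. For $g=\mathsf{add}_{(t,t'),\pi,\pi'}$, it is the identity together with the pair $(\{(t,\pi),(t',\pi')\},\top_2)$.

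Let $x$ be a node of a layout and $\sigma$ a selection of vertices below $x$. Write $\sigma_y$ for the part of $\sigma$ below a node $y$. We define a relation $R^\sigma_x$ on signatures, keeping only sums that are defined:

$$R_x^\sigma=\begin{cases}
\{(a,a+c)\mid c\in\mathrm{sig}(\bullet\pi,\sigma)\} & x=\bullet\pi,\\
\hat g & x=g,\\
\{(a,a+c)\mid(0,c)\in R_y^\sigma\} & x=\mathsf{side}(y),\\
\{(a,b)\mid\exists c.\ (a,c)\in R_{y'}^{\sigma_{y'}},\ (c,b)\in R_y^{\sigma_y}\} & x=y\circ y'.
\end{cases}$$

**Lemma 2.** *If $(a,b)\in R_x^\sigma$ then $|b|=|a|+|\sigma|$. A selection $\sigma$ is a move of the value of the layout iff $(0,\top_i)\in R^\sigma_{\mathrm{root}}$ for some $i$.*

The *summary* $R_x$ of $x$ in a marking $m$ is the union of the relations $R_x^\sigma$ over the selections $\sigma$ enabled in $m$. A selection below $y\circ y'$ is enabled iff both its parts are. Hence the summaries satisfy the last three equations with the superscripts removed. The summary of a leaf $\bullet\pi$ is determined by the place of its vertex.

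The procedure $\mathrm{select}(x,a,b)$ is called with $(a,b)\in R_x$. If $|a|=|b|$, it returns at once. Otherwise it flags $x$ and continues as follows.

- If $x$ is a vertex $v$, choose $t$ with ${}^\bullet t=m(v)$ and $(a,b)\in R_x^{\{(v,t)\}}$. Output $(v,t)$.
- If $x=\mathsf{side}(y)$, choose $c$ with $a+c=b$ and $(0,c)\in R_y$. Call $\mathrm{select}(y,0,c)$.
- If $x=y\circ y'$, choose $c$ with $(a,c)\in R_{y'}$ and $(c,b)\in R_y$. Call $\mathrm{select}(y',a,c)$ and $\mathrm{select}(y,c,b)$.

**Lemma 3.** *If $(a,b)\in R_x$, no execution of $\mathrm{select}(x,a,b)$ meets an empty choice. The possible outputs are exactly the enabled selections $\sigma$ with $(a,b)\in R_x^\sigma$. The flagged nodes are those on the branches from $x$ to the vertices of the output.*

*Couriers.* A *courier machine* is a nondeterministic one-head Turing machine whose tape is a rooted tree of cells, each with at most two children. Some leaf cells have a *client*. A client has a type in $\mathbb P$ and holds either a place of that type or $\bot$. The head has a *hand*, which holds a place of $Q_{\mathbb P}$ or $\bot$. Initially the head is at the root, the hand holds $\bot$, and each client holds its initial place.

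An instruction reads and updates the control state and the current symbol, and performs one of the following operations. It is applicable only if the operation is possible.

- Stay, or go to the parent, the first child or the second child.
- $\mathsf{take}$: move the client's place to the empty hand, leaving $\bot$. The operation $\mathsf{put}$ is its inverse.
- $\mathsf{fire}(t')$: change the client from ${}^\bullet t'$ to $t'^\bullet$.
- $\mathsf{fire}(t,t')$: do the same, and also change the hand from ${}^\bullet t$ to $t^\bullet$.

A courier machine on a given tape yields a system with one process per cell and one per client. A cell has a *passive* place $\gamma$ for each tape symbol, and an *active* place $(\gamma,c,q)$ for each symbol $\gamma$, control state $c$ and hand content $q$. We take one copy of this type for each initial symbol, and one more for the root, which starts in an active place. The places of a client are its possible contents.

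Each instruction gives a transition out of each active place to which it can apply.

- If the head stays, the transition is internal.
- If the head moves, the transition leads to the passive place of the written symbol. Edges to the relevant neighbour pair it with each transition $\gamma\to(\gamma,c',q)$ of that neighbour, where $c'$ is the new control state and $q$ is the hand content.
- For $\mathsf{take}$, $\mathsf{put}$ and $\mathsf{fire}$, there is one transition for each possible outcome. An edge pairs it with the client transition that has the prescribed effect.

Exactly one cell is active at any time. Thus the markings and steps of this system are exactly the configurations and steps of the machine.

*The program.* Given a $\Gamma$-layout $u$ and $f\in\mathbb N$, consider the tree $\mathsf{top}(u,\mathsf{fuel}^f(\mathsf{nil}))$. Replace each node by a *block*, which is a chain of $\ell$ cells. The first cell of a block is a child of the last cell of the parent block. The last cell of a $\bullet\pi$-block has a client, of the type of $\pi$. The result is a tree of degree at most three.

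Initially a block contains, between two end markers, the symbol of its node, the list of ports of $\Gamma$, and blanks. A $\bullet\pi$-block also contains a copy of its client's place. The machine runs the following program.

0. Compute and store the summaries of all nodes of $u$, bottom-up.
1. If $R_{\mathrm{root}}$ contains no pair $(0,\top_i)$, enter the control state $\mathsf{dead}$, which has no instruction. Otherwise enter the control state $\mathsf{live}$, and leave it in the next step.
2. Choose $i$ with $(0,\top_i)\in R_{\mathrm{root}}$ and call $\mathrm{select}(\mathrm{root},0,\top_i)$. Let $(v,t)$ and $(v',t')$ be the leftmost and rightmost outputs. Store $i$, $t$, $t'$ and whether any fuel remains in the control state.
3. If $v\ne v'$, go to $v$ and $\mathsf{take}$. Then go to $v'$.
4. Execute one of two instructions. The *commit* is $\mathsf{fire}(t,t')$, or $\mathsf{fire}(t')$ if $v=v'$. The *cancellation* only changes the control state, and is available iff fuel remains.
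5. If $v\ne v'$, go to $v$ and $\mathsf{put}$. After a commit, update the copies of the places of $v$ and $v'$. Recompute the summaries of the flagged nodes bottom-up, and erase the flags.
6. After a commit, go to line 1. After a cancellation, cross out the lowest fuel node not yet crossed out, and go to line 2.

The two instructions of line 4 start from the same configuration: no earlier step decides between them. Fuel remains iff the highest fuel node exists and is not crossed out.

This program is executed by one courier machine that depends only on $\mathbb P$. With $k$ ports there are $O(k^2)$ signatures, so a summary takes $O(k^4)$ bits. Computing a summary, or listing the candidates for a choice, is a polynomial-time function of the data in a node and its children. The ports are part of these data, so the function does not depend on $\Gamma$. The machine copies the data of the children into the block of the node, symbol by symbol, and then works inside that block as an ordinary Turing machine. A length $\ell$ polynomial in $|\Gamma|$ therefore suffices.

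A node has at most one pending recursive call, so arguments and return addresses are kept in its block. The machine finds $v$ and $v'$ by following the flags from the root. It makes a choice by scanning the list of candidates: it may stop at any entry and must stop at the last. Each of these *local operations* terminates, within a number of steps that depends only on $\mathbb P$ and $\Gamma$.

Let $\mathbb P^\sharp$ be the set of cell and client types of this machine, and let $S[u,f]$ be the resulting system. The labeling $L^\sharp$ maps

- the client place $q$, and every active place with hand content $q\ne\bot$, to $L(q)$;
- every active place with empty hand and control state $\mathsf{live}$ or $\mathsf{dead}$ to $z$.

It is undefined elsewhere.

*The grammar.* Extend the layout grammar with the rules $F\to\mathsf{fuel}(F)$, $F\to\mathsf{nil}$, and $X_0\to\mathsf{top}(X,F)$ for each axiom $X$. Make $X_0$ the only axiom. We obtain $\Gamma^\sharp$ by replacing each node symbol with an HR term that builds its block.

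For this we use two sources $\mathit{hi}_p,\mathit{lo}_p$ for each $p\in\mathbb P^\sharp$. Suppose a tree has its root as its only source, named $\mathit{hi}_p$. To place a cell of type $p'$ above it, rename $\mathit{hi}_p$ to $\mathit{lo}_p$, compose with the required edges between $\mathit{lo}_p$ and $\mathit{hi}_{p'}$, and erase $\mathit{lo}_p$. These edges depend only on $p$, $p'$ and whether the old root is a first child, a second child or a client. For a cell with two children, do this for each child and compose the results. The rules for $X_0$ erase the last source.

Every block below the top begins with the same end marker, so the type of its first cell is known. Each block takes $O(\ell)$ operations, and there are polynomially many rules. Hence $\Gamma^\sharp$ is built in polynomial time, and

$$\mathcal L(\Gamma^\sharp)=\{S[u,f]\mid u\text{ is a }\Gamma\text{-layout},\ f\in\mathbb N\}.\tag{1}$$

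### 4.1 Proof of Theorem 1

Fix a $\Gamma$-layout $u$ with value $S$, and let $S'=S[u,f]$. For a marking $s$ of $S'$, let $h(s)$ assign to each vertex of $S$ the content of its client, or the content of the hand if that client is empty. A step of $S'$ is *silent* if it is not a commit. A marking is *ready with fuel $e$* if the machine is at the start of line 2 or in state $\mathsf{dead}$, and exactly $e$ fuel nodes are not crossed out.

**Lemma 4.** *The following hold.*

- *(a) The map $h$ sends the initial marking to the initial marking, and preserves the value of every variable other than $z$. Silent steps do not change $h$. A commit from $s$ to $s'$ gives a step of $S$ from $h(s)$ to $h(s')$.*
- *(b) There is no infinite silent run. Every deadlock of $S'$ is ready, and a ready marking $s$ is a deadlock iff $h(s)$ is.*
- *(c) Let $s$ be ready with fuel $e$, and let $S$ have a step from $h(s)$ to $m$. Then some run with exactly one commit leads from $s$ to a ready marking $s'$ with fuel $e$ and $h(s')=m$. If $e\ge1$, each marking of this run can silently reach a ready marking with fuel at least $e-1$.*
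- *(d) If a maximal run from the initial marking is cut at its commits, each piece contains exactly one tick marking. Each tick marking is ready or has a single step, which is silent and leads to a ready marking. The initial marking silently reaches a ready marking with fuel $f$.*

*Proof.* We show that the following invariant holds at the start of lines 1 and 2: the hand is empty, no node is flagged, and the stored places and summaries are those of $h(s)$. Line 0 establishes it.

Assume the invariant. By Lemma 2, line 1 enters $\mathsf{dead}$ iff $h(s)$ has no enabled move. Otherwise, by Lemmas 2 and 3, line 2 terminates and its possible outputs are exactly the moves enabled in $h(s)$. The operations of lines 3–5 are therefore possible. The operations $\mathsf{take}$ and $\mathsf{put}$ change neither $h$ nor the counts, and the commit applies the selected move to $h(s)$.

Only the summaries of the flagged nodes depend on the selected vertices, so line 5 restores the invariant. After a cancellation $h$ is unchanged, so an enabled move still exists when line 2 is entered again. Hence the machine blocks only in $\mathsf{dead}$.

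This proves (a). Every pass through lines 2–6 is finite and either commits or consumes fuel, which gives (b). Line 1 is executed once after line 0 and once after each commit, which gives (d).

For (c), select a move that leads to $m$, commit, and continue to the next ready marking. A marking after the commit reaches $s'$ silently. From a marking before the commit, follow the same run up to line 4, cancel, and complete lines 5 and 6. ∎

A path $\rho'$ of $S'$ *covers* a path $\rho$ of $S$ if $h(\rho')$ is obtained from $\rho$ by repeating each entry a finite positive number of times. LTL formulæ without $\mathsf X$ are invariant under such repetition [5, Section 7.7]. The operators $\wedge,\vee,\mathsf U,\mathsf R$ are also monotone. This gives:

**Fact 1.** *Let $\rho'$ cover $\rho$, and let $\psi$ be built from state formulæ $\varphi_1,\ldots,\varphi_r$ by $\wedge,\vee,\mathsf U,\mathsf R$. If $s\models\varphi_i$ implies $h(s)\models\varphi_i$ for all $i$ and all $s$ on $\rho'$, then $\rho'\models\psi$ implies $\rho\models\psi$. The same holds with both implications reversed.*

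**Lemma 5.** *Let $\varphi$ be existential. If $S'\models\varphi$ then $S\models\varphi$. The converse holds if $\varphi$ has depth at most $f+1$.*

*Proof.* Put $\varphi$ in negation normal form. Every path of $S'$ from $s$ covers a path of $S$ from $h(s)$. If the path has infinitely many commits, this follows from Lemma 4(a). Otherwise, by Lemma 4(b), it reaches a deadlock whose image is a deadlock. By Fact 1 and induction on $\varphi$, we obtain that $s\models\varphi$ implies $h(s)\models\varphi$ for every $s$.

For the converse, we prove the following by induction on $d\ge1$.

> If $\varphi$ is existential of depth at most $d$, $h(s)\models\varphi$, and $s$ can silently reach a ready marking with fuel $e\ge d-1$, then $s\models\varphi$.

Atoms, conjunctions and disjunctions are immediate. Let $\varphi=\mathsf E\psi$, and let $\rho$ be a path from $h(s)$ that satisfies $\psi$. Construct a path $\rho'$ from $s$ as follows. First go silently to the ready marking. Then simulate the successive steps of $\rho$ by Lemma 4(c), which keeps the fuel at $e$. If $\rho$ reaches a deadlock, so does $\rho'$, by Lemma 4(b). Thus $\rho'$ covers $\rho$.

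The state subformulæ of $\psi$ have depth at most $d-1$. If $d=1$, they transfer from $h(s')$ to $s'$ for every $s'$, by Lemma 4(a). If $d\ge2$, then $e\ge1$, so every $s'$ on $\rho'$ can silently reach a ready marking with fuel at least $e-1\ge d-2$. They then transfer by the induction hypothesis. In both cases, Fact 1 gives $\rho'\models\psi$.

By Lemma 4(d), the statement applies to the initial marking with $d=f+1$. ∎

**Lemma 6.** *$(S',L^\sharp)$ is a clocked simulator of $(S,L)$.*

*Proof.* Condition (C1) follows from Lemma 5. Condition (C3) holds because only one cell is active.

For (C2), let $\rho'$ be a path from a tick marking $s$. By Lemma 4(b,d), it has infinitely many tick positions. Between two consecutive ones there is exactly one commit, unless the path is repeating a deadlock. Hence the images of its tick markings under $h$ form a path $r(\rho')$ of $S$. By Lemma 4(b,c,d), every path from $h(s)$ arises in this way.

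The suffixes of $\rho'$ at tick positions correspond, in order, to the suffixes of $r(\rho')$. The clauses for $\mathrm{tr}(\mathsf X\psi)$ and $\mathrm{tr}(\psi_1\,\mathsf U\,\psi_2)$ express $\mathsf X$ and $\mathsf U$ over exactly these suffixes. A simultaneous induction on formulæ therefore gives

$$s\models\mathrm{tr}\,\varphi\iff h(s)\models\varphi,\qquad \rho'\models\mathrm{tr}\,\psi\iff r(\rho')\models\psi .$$

On every path from the initial marking, the first tick marking exists and precedes every commit. Its image is the initial marking of $S$, which proves (C2). ∎

We now prove the theorem. By Lemma 1 and (1), the systems of $\mathcal L(\Gamma^\sharp)$ are the $S[u,f]$, and the values of their layouts $u$ range over $\mathcal L(\Gamma)$. Item 1 follows from Lemma 5, taking $f$ equal to the depth of $\varphi$ for the left-to-right direction. Item 2 follows from Lemma 6, and item 3 from Lemma 4.

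For item 4, take $f=0$ and a layout with $O(n)$ nodes and height $O(\log n)$. Then $S[u,0]$ has $O(n)$ vertices. Between two ticks, lines 1–6 are executed at most once. They visit a bounded number of times the nodes of at most two branches, the children of these nodes, and the top node with its children. This takes $O(\log n)$ local operations. ∎

*Remark 1.* If the grammar is made to generate only $f\ge d-1$, then Lemma 5 also preserves, unchanged, every Boolean combination of existential and universal formulæ of depth at most $d$.

## 5 Limits of the Translation

We show that Theorem 1(1) has no counterpart for universal formulæ, and that Remark 1 does not extend to formulæ that nest $\mathsf E$ inside $\mathsf A$. These results make no assumption on how the HR grammar is obtained or on the size of its instances.

**Theorem 2.** *There are a process type $p$, a labeling $L_0$ and a VR grammar $\Gamma_0$ with language $\{S_n\mid n\ge1\}$, where $S_n$ has $2n+2$ vertices, such that the following hold for every finite set $\mathbb P'$ of process types and every labeling $L'$.*

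1. *For every HR grammar $\Gamma'$ over $\mathbb P'$, the answers to $\mathsf{PMCP}_{\{p\}}(\Gamma_0,\varphi,L_0)$ and $\mathsf{PMCP}_{\mathbb P'}(\Gamma',\varphi,L')$ differ for some CTL∖X formula $\varphi$ of depth two.*
2. *For every such $\Gamma'$, they also differ for some universal CTL∖X formula.*
3. *For every fixed $\Delta$, a clocked simulator of $(S_n,L_0)$ over $\mathbb P'$ with degree at most $\Delta$ and delay $D$ has $D=\Omega(\log n)$.*

Intuitively, $S_n$ starts with a choice among $n^2$ rendezvous, and the choice can be observed later. A simulator that neither diverges nor chooses early must at some point offer all of them at once. Each one lowers a count by two, so it must be an edge between two of the $2n+2$ counted processes. A sparse graph has too few such edges.

The type $p$ has the initial place $\mathit{idle}$ and, for $c\in\{a,b\}$, the places $\mathit{hot}_c$, $\mathit{cold}_c$ and $\mathit{end}_c$. Its transitions are all observable:

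$$\mathit{wake}_c:\mathit{idle}\to\mathit{hot}_c,\qquad \mathit{pass}_c:\mathit{hot}_c\to\mathit{cold}_c,\qquad \mathit{stop}_c:\mathit{idle}\to\mathit{end}_c .$$

The labeling $L_0$ gives each place a variable of the same name. The system $S_n$ has the vertices $a_0,\ldots,a_n,b_0,\ldots,b_n$ and the following edges, for $c\in\{a,b\}$:

- $(a_i,(\mathit{wake}_a,\mathit{wake}_b),b_j)$ for $i,j\in[1,n]$;
- $(c_i,(\mathit{pass}_c,\mathit{wake}_c),c_{i-1})$ for $i\in[2,n]$;
- $(c_1,(\mathit{pass}_c,\mathit{stop}_c),c_0)$.

The grammar $\Gamma_0$ has the ports $\mathit{new}_c,\mathit{last}_c,\mathit{old}_c$, the axiom $Z$, and the rules

$$\begin{aligned}
Z&\to\mathsf{relab}_\emptyset\big(\mathsf{add}_{(\mathit{wake}_a,\mathit{wake}_b),\mathit{old}_a,\mathit{old}_b}(\mathsf{relab}_\mu(X))\big),\\
X&\to\mathsf{relab}_\mu\big(\mathsf{link}_{\mathit{wake}}(X\oplus\bullet\mathit{new}_a\oplus\bullet\mathit{new}_b)\big),\\
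X&\to\mathsf{relab}_\nu\big(\mathsf{link}_{\mathit{stop}}(\bullet\mathit{last}_a\oplus\bullet\mathit{last}_b\oplus\bullet\mathit{new}_a\oplus\bullet\mathit{new}_b)\big).
\end{aligned}$$

Here $\mathsf{link}_t$ applies $\mathsf{add}_{(\mathit{pass}_c,t_c),\mathit{new}_c,\mathit{last}_c}$ for both values of $c$. The map $\nu$ sends $\mathit{new}_c$ to $\mathit{last}_c$ and is undefined elsewhere. The map $\mu$ extends $\nu$ by sending $\mathit{last}_c$ and $\mathit{old}_c$ to $\mathit{old}_c$.

### 5.1 Proof of Theorem 2

For a given $n$ and $i,j\in[1,n]$, we use the atoms below. Each also requires the remaining variables of $L_0$ to be zero.

$$\begin{aligned}
\iota&:\quad \mathit{idle}=2n+2,\\
\kappa&:\quad \mathit{idle}=2n,\ \ \mathit{hot}_a=\mathit{hot}_b=1,\\
\omega_{ij}&:\quad \mathit{idle}=2n-i-j,\ \ \mathit{cold}_a=i,\ \ \mathit{cold}_b=j,\ \ \mathit{end}_a=\mathit{end}_b=1.
\end{aligned}$$

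**Fact 2.** *In $S_n$, every step lowers $\mathit{idle}$, so only the initial marking satisfies $\iota$. Its successors are $n^2$ markings $m_{ij}$, all satisfying $\kappa$. Moreover, $m_{ij}\models\mathsf{EF}\omega_{kl}$ iff $(k,l)=(i,j)$.*

*Proof.* Let $m_{ij}$ result from the edge between $a_i$ and $b_j$. Only the last claim needs an argument. The sum $\mathit{hot}_a+\mathit{end}_a$ counts the $(\mathit{wake}_a,\mathit{wake}_b)$-steps taken so far. Thus a run from $m_{ij}$ to $\omega_{kl}$ contains no such step. Without these steps, the two hot states can only travel down their chains. They can both arrive, and then $\mathit{cold}_a=i$ and $\mathit{cold}_b=j$. ∎

Define

$$\mathit{uniq}=\bigwedge_{(i,j)\ne(k,l)}\big(\mathsf{AG}\neg\omega_{ij}\vee\mathsf{AG}\neg\omega_{kl}\big),\qquad \Phi=\iota\wedge\mathsf A\big(\iota\ \mathsf U\ (\kappa\wedge\mathit{uniq})\big).$$

The formula $\Phi$ is universal, has depth two, and holds in $S_n$. For any labeled system $S'$, let $I$ be the set of markings reached from the initial marking by runs all of whose markings satisfy $\iota$.

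**Lemma 7.** *Suppose that $S'\models\Phi$. Let $J\subseteq I$ be non-empty, and suppose that for all $s\in J$ and $i,j\in[1,n]$, the marking $s$ has a successor in $J$ or a successor outside $I$ that satisfies $\mathsf{EF}\omega_{ij}$. Then some $2n+2$ vertices of $S'$ span at least $n^2$ edges.*

*Proof.* The atoms $\iota$ and $\kappa$ exclude each other. Hence $\Phi$ implies that $I$ contains no cycle and no deadlock, and that every step leaving $I$ ends in a marking that satisfies $\kappa\wedge\mathit{uniq}$.

Since $J$ is finite and acyclic, some $s\in J$ has no successor in $J$. For each $(i,j)$, it then has a successor $s_{ij}\notin I$ that satisfies $\mathsf{EF}\omega_{ij}$. These $n^2$ markings are distinct, because each satisfies $\mathit{uniq}$.

The step from $s$ to $s_{ij}$ lowers $\mathit{idle}$ by two, and each process contributes at most one to this variable. So the step executes an edge whose two ends are both counted by $\mathit{idle}$ in $s$. There are exactly $2n+2$ such vertices, and distinct successors come from distinct edges. ∎

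Let $\Gamma'$ be an HR grammar, let $K$ be given by Proposition 1, and fix $n$ with $n^2>K(2n+2)$. Then no system of $\mathcal L(\Gamma')$ satisfies the hypotheses of Lemma 7.

*Item 1.* By Fact 2, $S_n$ satisfies the depth-two formula

$$\Phi\wedge\mathsf{AG}\Big(\iota\to\bigwedge_{i,j}\mathsf{EF}\omega_{ij}\Big).$$

Suppose that some $S'\in\mathcal L(\Gamma')$ satisfies it too. Each $s\in I$ satisfies $\mathsf{EF}\omega_{ij}$ but not $\omega_{ij}$, so it has a successor that satisfies $\mathsf{EF}\omega_{ij}$. Lemma 7 then applies with $J=I$, a contradiction.

*Item 2.* Suppose that the answers agree on all universal CTL∖X formulæ. Then some $S'\in\mathcal L(\Gamma')$ satisfies $\Phi$. Define the existential formulæ

$$\chi_0=\iota,\qquad \chi_{r+1}=\chi_r\wedge\bigwedge_{i,j}\mathsf E\big(\chi_r\ \mathsf U\ (\kappa\wedge\mathsf{EF}\omega_{ij})\big).$$

By Fact 2 and induction, $S_n\models\chi_r$ for all $r$. No other system of $\mathcal L(\Gamma_0)$ satisfies $\iota$. Thus the universal formula $\iota\wedge\neg\chi_r$ holds in no system of $\mathcal L(\Gamma_0)$, and hence in no system of $\mathcal L(\Gamma')$. It follows that $S'\models\chi_r$ for all $r$.

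Since $S'$ has finitely many markings, $\chi_r$ and $\chi_{r+1}$ hold in the same markings for some $r$. Let $J$ consist of the markings of $I$ that satisfy $\chi_r$. It contains the initial marking.

Each $s\in J$ satisfies $\chi_{r+1}$ but not $\kappa$. So for each $(i,j)$, it has a successor that satisfies either $\chi_r$ or $\kappa\wedge\mathsf{EF}\omega_{ij}$. In the first case the successor satisfies $\iota$, so it lies in $J$. In the second case it lies outside $I$. Lemma 7 again gives a contradiction.

*Item 3.* Now let $n$ be arbitrary, and let $S'$ be a clocked simulator of $S_n$ with degree at most $\Delta$ and delay $D$. For every $k$, the formula $\mathsf{EF}(\mathit{idle}=k\wedge\mathsf F\,\mathit{idle}>k)$ fails in $S_n$. By (C1), $\mathit{idle}$ never increases in $S'$. Apply (C2) to the formula

$$\iota\wedge\mathsf{AX}(\kappa\wedge\mathit{uniq})\wedge\bigwedge_{i,j}\mathsf{EX}\,\mathsf{EF}\omega_{ij},$$

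which holds in $S_n$. Let $s$ be the first tick marking on some path of $S'$. Call a non-empty run from $s$ to the next tick marking a *round*.

Then $s$ satisfies $\iota$, and every round ends in a marking that satisfies $\kappa\wedge\mathrm{tr}(\mathit{uniq})$. Each formula $\mathrm{tr}(\mathsf{EF}\omega_{ij})$ holds at the end of some round. Hence the rounds end in at least $n^2$ distinct markings.

Let $w$ be the vertex counted by $z$ in $s$. Consider the graph formed by the vertices and edges that take part in a round, and a connected component of it that does not contain $w$. The first step in this component is already enabled in $s$, and it does not affect $w$. By (C3), this step is a round on its own. So it lowers $\mathit{idle}$ by two, and its participants are among the $2n+2$ vertices counted by $\mathit{idle}$ in $s$. During a whole round, $\mathit{idle}$ never increases and drops by two in total. There is therefore at most one such component.

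Consequently, the end of a round differs from $s$ only on two connected sets of at most $2D$ vertices each. The first contains $w$. The second is empty or contains one of $2n+2$ given vertices. A connected set of at most $2D$ vertices is traced by a walk of length at most $4D$ from any of its vertices. Counting these walks and the places on them gives

$$n^2\le(2n+3)\,(\Delta+1)^{8D}\,|Q_{\mathbb P'}|^{4D}.$$

Hence $D=\Omega(\log n)$. ∎

## 6 Conclusions and Future Work

For rendezvous networks with counting atoms, parametric CTL\* model checking of VR grammars reduces to that of HR grammars generating trees of degree at most three. Existential formulæ without the next operator need no change. No translation into HR grammars achieves this for all universal formulæ, or for all CTL∖X formulæ of depth two. The logarithmic delay is optimal among clocked simulators of bounded degree.

The reduction gives no decidability result by itself, since these problems are already undecidable on chains [6]. Our process types implement a Turing machine, and we have not studied how existing abstractions [6,7] perform on them. Smaller process types with the same guarantees would be useful in practice. We also leave open whether HR simulators of unbounded degree can always achieve a sublogarithmic delay.

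## Appendix

### Proof of Lemma 1

An induction on layout derivations shows two statements together. If $X$ derives $u$, then the value of $u$ is in $\mathcal L_X(\Gamma)$. If $X/Y$ derives $u$, then $[\![u]\!]$ maps $\mathcal L_Y(\Gamma)$ into $\mathcal L_X(\Gamma)$. So the value of every $\Gamma$-layout is in $\mathcal L(\Gamma)$. The rest follows from two facts.

**Fact 3.** *Each $S\in\mathcal L(\Gamma)$ with $n$ vertices has a derivation tree with $O(n)$ nodes.*

*Proof.* Take a smallest derivation tree. It has $n$ leaves and $n-1$ binary nodes. The effect of a sequence of unary operations is determined by a set of triples $(\delta,\pi,\pi')$, giving the added edges in terms of the original ports, and by a partial map on ports. So there are boundedly many effects.

Consider a maximal chain of unary nodes. Suppose that two of its positions have the same nonterminal, and that the parts of the chain below them have the same effect. Then the segment between them can be removed, contradicting minimality. Hence these chains have bounded length. ∎

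A *context* is a derivation tree with one unexpanded nonterminal, its *hole*. The hole is not counted as a node.

**Fact 4.** *A complete derivation tree from $X$ with $N$ nodes has a layout with the same value, derivable from $X$. A context from $X$ with hole $Y$ and $N\ge1$ nodes has a layout denoting the same function, derivable from $X/Y$. These layouts have fewer than $2N$ nodes and height at most $6(1+\log_2N)$.*

*Proof.* We use the usual halving argument [8], by induction on $N$. Empty contexts are omitted from compositions.

In a complete tree, choose a lowest node $x$ whose subtree has more than $N/2$ nodes. The context $C$ above $x$ and the subtrees of the children of $x$ each have at most $N/2$ nodes. Let $u_C,u_1,u_2$ be their layouts. According to the rule at $x$, take

$$u_C\circ\bullet\pi,\qquad u_C\circ(g\circ u_1),\qquad\text{or}\qquad u_C\circ(\mathsf{side}(u_2)\circ u_1).$$

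In a context, consider the branch from the root to the hole. Give each of its nodes weight one, plus the size of its subtree off the branch, if any. Let $x$ be the first node at which the accumulated weight exceeds $N/2$. The contexts $C_1$ above $x$ and $C_2$ below $x$ each have at most $N/2$ nodes. Take $u_{C_1}\circ(u_x\circ u_{C_2})$. Here $u_x=g$ if $x$ is unary, and otherwise $u_x=\mathsf{side}(u_T)$, where $T$ is the complete subtree of $x$ off the branch.

Each case adds at most three levels, and the size is halved after at most two successive cases. This gives the bound on the height. Each derivation node contributes exactly one node of the form $\bullet\pi$, $g$ or $\mathsf{side}$. There are fewer $\circ$-nodes than leaves, which gives the bound on the size. ∎

### Proof of Lemma 2

Every element of $\mathrm{sig}(G,\sigma)$ has weight $|\sigma|$, sums add weights, and each $\hat g$ preserves weights. The first claim follows by induction on $x$.

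Let $\tau$ and $\sigma$ be selections in $G$ and $H$. Extending $+$ elementwise to sets, we have

$$\mathrm{sig}(G\oplus H,\tau\cup\sigma)=\mathrm{sig}(G,\tau)+\mathrm{sig}(H,\sigma),\tag{2}$$

$$\mathrm{sig}(g(G),\tau)=\hat g\,[\mathrm{sig}(G,\tau)].\tag{3}$$

For multisets, both equations are immediate from the definitions. For the symbols $\top_i$ in (2), note that a move of $G\oplus H$ lies entirely in $G$ or entirely in $H$, and that only the empty selection has signature $0$. For (3), a relabeling does not change the moves. The operation $\mathsf{add}_{(t,t'),\pi,\pi'}$ keeps all moves, and its edges give exactly the selections with multiset $\{(t,\pi),(t',\pi')\}$.

We now obtain, by induction on $x$,

$$\mathrm{sig}\big([\![x]\!](G),\tau\cup\sigma\big)=R_x^\sigma[\mathrm{sig}(G,\tau)]$$

for every selection $\tau$ in $G$ and every selection $\sigma$ below $x$. The case $\bullet\pi$ is (2), and the case $g$ is (3). The case $\mathsf{side}(y)$ uses (2) and the induction hypothesis for the empty graph, where $\mathrm{sig}(\varnothing,\emptyset)=\{0\}$. The case $y\circ y'$ uses the induction hypothesis twice.

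Taking $x$ to be the root and $G=\varnothing$ proves the second claim. ∎

### Proof of Lemma 3

We use induction on $x$. If $|a|=|b|$, then by Lemma 2 the only selection that can witness $(a,b)\in R_x$ is the empty one, and this is the output. This covers the case $x=g$.

Let $|a|<|b|$. If $x$ is a vertex, the candidates are exactly the enabled witnesses of $(a,b)\in R_x$.

If $x=\mathsf{side}(y)$, an enabled $\sigma$ is a witness iff $(0,c)\in R_y^\sigma$ for some $c$ with $a+c=b$. If $x=y\circ y'$, an enabled $\sigma$ is a witness iff $(a,c)\in R_{y'}^{\sigma_{y'}}$ and $(c,b)\in R_y^{\sigma_y}$ for some $c$. Its two parts can be chosen independently, since they concern disjoint sets of vertices.

In both cases, the candidates $c$ of the procedure are exactly those that occur with some enabled witness. In particular, there is at least one. By the induction hypothesis, the recursive calls produce exactly the enabled witnesses for the chosen $c$.

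Finally, a node is flagged iff it receives a call with unequal weights. By Lemma 2, this happens iff the output contains a vertex below it. ∎
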